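# Symmetric Sparse Subspace Clustering: Certificates, Thresholds, and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Subspace Clustering (SSC) computes a coefficient matrix by $\ell_1$-minimization and symmetrizes it afterwards. One can instead impose symmetry inside the program. In this paper, we ask whether the recovery guarantees of SSC survive this constraint. They do not, and we determine the loss up to absolute constants. Suppose that the subspaces have dimension at most $d$ and that the data in each are spread with inradius $r$. Ordinary SSC succeeds when the cosines of all principal angles are below $r$. We prove that the worst-case threshold of the symmetric program has order $r^2/\log(2+r^2d)$, for all $0<r<1$ and $d\ge2$. In particular, the symmetric program can fail on nearly orthogonal subspaces that are sampled arbitrarily densely. For fixed $r$ and $n$ subspaces, the threshold has order $1/\min\{\sqrt n,\log d\}$. The guarantee rests on a sharp rigidity inequality for finite point sets, and the counterexamples come from twisted Hilbert spaces.

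## 1 Introduction

A union of low-dimensional subspaces is a standard model for data drawn from several classes. The SSC algorithm of Elhamifar and Vidal [1] separates such data by writing each point as a combination of the others with least $\ell_1$-norm. The resulting matrix $C$ need not be symmetric, so spectral clustering is applied to $|C|+|C|^\top$.

A footnote in [1, Section 2.2] mentions the alternative of adding the constraint $C=C^\top$, and sets it aside as more expensive and empirically no better. This leaves open whether the constrained program is correct on the data for which SSC is correct. The usual analysis treats one column of $C$ at a time, and it does not apply once the columns are coupled.

### 1.1 Prior Work on Recovery and Symmetry

**Recovery by SSC.** Independent and disjoint subspaces are treated in [1]. Soltanolkotabi and Candès [2] give a weaker sufficient condition in terms of inradii, and Robinson, Vidal, and You [3] give tight dual conditions. These results concern the unconstrained program.

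**Symmetric representations.** Symmetry has been imposed in low-rank methods [4], [5] and in block diagonal representation [6]. The block diagonal guarantees in that literature assume independent subspaces. We know of no earlier recovery threshold for the symmetric $\ell_1$ program.

**Approximate isometries.** Following John [7], Matoušková [8] and Kalton [9] studied maps of the unit ball of $\mathbb R^d$ that distort distances by a factor $1\pm\epsilon$. The worst distance from an isometry has order $\epsilon\log d$. The same logarithm appears in twisted Hilbert spaces [10], [11]. Our Theorem 1 is an infinitesimal counterpart for finite sets, with sharp joint dependence on dimension and inradius.

We borrow the doubling argument of [10], the Kalton–Peck map [11], and the spiral of [7], [8]. Our use of Gaussian symmetry is modeled on Maurey's extension theorem [12]. We also use spectral sparsification [13] and the truncation method for Kashin representations [14].

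### 1.2 Paper Contributions

We give a recovery guarantee for the symmetric program on dependent subspaces, and we construct data showing that it is optimal up to a constant factor. Relative to the guarantee for ordinary SSC, symmetry costs a factor $1/r$, which is already present for planes, and a factor $\log(2+r^2d)$, which persists under dense sampling. The two losses multiply.

**Paper Organization.** Section 2 introduces the program and its dual. Section 3 states the recovery results and interprets them. Section 4 concludes. Proofs are in the Appendix.

## 2 Symmetric Sparse Subspace Clustering

### 2.1 Symmetric Optimization Program

Let $Y=[y_1\ \cdots\ y_N]$ have unit columns, possibly repeated. Each column is assigned to one of the subspaces $\mathcal S_1,\dots,\mathcal S_n$, all of dimension at most $d$, and $Y_\ell$ denotes the points in $\mathcal S_\ell$. Let $\mu$ be the largest cosine of a principal angle between two of the subspaces. We write $\|\cdot\|$ for the Euclidean norm. The *symmetric program* is

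$$\min\ \|C\|_1\quad\text{s.t.}\quad Y=YC,\quad \operatorname{diag}(C)=0,\quad C=C^\top. \tag{1}$$

Ordinary SSC omits the last constraint. A matrix $C$ is *subspace-sparse* if $c_{ij}=0$ whenever $y_i$ and $y_j$ belong to different subspaces. A program *succeeds* if it is feasible and all its minimizers are subspace-sparse.

### 2.2 Dual Certificates

A *field* $V=[\nu_1\ \cdots\ \nu_N]$ assigns a vector to each point. Define

$$B_{ij}=\tfrac12(\nu_i^\top y_j+\nu_j^\top y_i),\qquad \sigma(V)=\max_{i\ne j}|B_{ij}|.$$

For every symmetric $C$ with zero diagonal,

$$\langle V,YC\rangle=\sum_{i,j}c_{ij}B_{ij}. \tag{2}$$

Hence the linear programming dual of (1) is

$$\max\ \langle V,Y\rangle\quad\text{s.t.}\quad\sigma(V)\le1. \tag{3}$$

We call a field *feasible* or *optimal* with reference to (3). It is *locally optimal* if, for each $\ell$, its restriction to $Y_\ell$, projected onto $\mathcal S_\ell$, is optimal for $Y_\ell$ alone.

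**Proposition 1.** *Suppose that (1) is feasible for each $Y_\ell$.*

*(a) If a locally optimal field has $|B_{ij}|<1$ for all pairs in different subspaces, then (1) succeeds.*

*(b) If some minimizer of (1) is subspace-sparse, then every optimal field is locally optimal.*

## 3 Subspace-Sparse Recovery Theory

Even feasibility requires some redundancy in the data. If $\ker Y$ is spanned by a single vector $a$, then $I-C$ must be a multiple of $aa^\top$, which is impossible unless all $|a_i|$ are equal. We therefore use the following form of the inradius assumption.

**Definition 1.** The data are *$r$-spread* if each $Y_\ell$ can be partitioned into three groups such that the symmetrized convex hull of each group contains the ball of radius $r$ in $\mathcal S_\ell$.

After deleting any point of such data, the inradius is still at least $r$. By [2, Theorem 2.5], ordinary SSC then succeeds whenever

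$$\mu<r. \tag{4}$$

The symmetric program is governed instead by

$$K=K(r,d)=r^{-2}\log_2(2+r^2d).$$

### 3.1 Sufficient Conditions

If $A$ is skew-symmetric, subtracting $AY$ from a field changes neither the $B_{ij}$ nor the objective. Up to this freedom, all feasible fields are bounded, regardless of the number of points.

**Theorem 1.** *Let $Y$ be $r$-spread in a single space of dimension at most $d$. For every field in that space with $\sigma(V)\le1$, there is a skew-symmetric $A$ such that*

$$\max_i\|\nu_i-Ay_i\|\le150K.$$

*In particular, (3) is bounded and (1) is feasible.*

This yields certificates that lie inside the subspaces. When there are few subspaces, certificates that leave them can avoid the logarithm.

**Theorem 2.** *The symmetric program succeeds on $r$-spread data whenever*

$$\mu<\frac{r^2}{150\,\min\{\sqrt n,\ \log_2(2+r^2d)\}}.$$

### 3.2 Matching Counterexamples

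Let $q\ge2$ be a power of two. Let $\{u_\ell\}$ and $\{u'_\ell\}$ be the standard and normalized Hadamard bases of $\mathbb R^q$. Our counterexamples lie on the $2q$ disjoint subspaces

$$u_\ell\otimes\mathbb R^{d'},\qquad u'_\ell\otimes\mathbb R^{d'},\qquad \ell=1,\dots,q, \tag{5}$$

where $d'\le d$. For this arrangement, $\mu=q^{-1/2}$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. If $0<r<1$, $d\ge2$, and $\sqrt q\le cK(r,d)$, then some arrangement (5) carries $r$-spread data for which no minimizer of (1) is subspace-sparse.*

Let $\mu^*(r,d,n)$ be the largest $t\le1$ such that (1) succeeds on all $r$-spread data with $\mu<t$ on at most $n$ subspaces of dimension at most $d$. Taking the largest admissible $q$ in Theorem 3, and using $\mu^*\le1$ if there is none, gives our main result.

**Corollary 1.** *With absolute implied constants, for all $0<r<1$ and $d\ge2$,*

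$$\mu^*(r,d,\infty)\asymp\frac{r^2}{\log(2+r^2d)}.$$

*With constants depending only on $r$, we also have $\mu^*(r,d,n)\asymp1/\min\{\sqrt n,\log d\}$.*

The order of the bound in Theorem 1 is therefore optimal too. For $r$ arbitrarily close to one, ordinary SSC tolerates cosines close to one, while the symmetric program can fail at cosines of order $1/\log d$.

**Example 1.** Let $r\le1/\sqrt2$. In $\mathbb R^2$, take $e_1$ and three copies of each of $(\pm r,\sqrt{1-r^2})$. These seven points are $r$-spread. Assign $r^{-2}e_1$ to the first point and $-r^{-2}(e_1^\top y)e_1$ to every other point $y$. This field is feasible and has objective $r^{-2}-6$.

Place this configuration in every plane of (5). Join $u_\ell\otimes e_1$ to $u'_{\ell'}\otimes e_1$ with weight $u_\ell^\top u'_{\ell'}$, and join identical points with weight $1/2$. This is feasible for (1), with cost $2q(\sqrt q+6)$.

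Now let $C$ be a minimizer, and let $C_{\rm out}$ be its part between different planes. Applying (2) to the field above gives

$$2q(r^{-2}-6)\le\|C\|_1+q^{-1/2}r^{-2}\|C_{\rm out}\|_1.$$

Thus, when $\sqrt q<r^{-2}-12$,

$$\frac{\|C_{\rm out}\|_1}{\|C\|_1}\ge\frac{\sqrt q}{\sqrt q+6}\Big(1-r^2(12+\sqrt q)\Big)>0. \tag{6}$$

For $r=1/5$ and $q=32$, ordinary SSC succeeds by (4) and the symmetric program fails. If $r\to0$ and $r^{-1}<\sqrt q=o(r^{-2})$, ordinary SSC has no wrong edges, while wrong edges carry a fraction $1-o(1)$ of the symmetric solution's weight.

**Remark 1.** Repeated points are not essential. Failure in Theorem 3 means that the optimal value is strictly below the sum of the values for the $Y_\ell$. These values are continuous under small perturbations within the subspaces. Indeed, slightly scaled feasible fields remain feasible, and Theorem 1, applied also to the span of all the data, provides bounded optimal fields. The points can thus be made distinct with an arbitrarily small decrease in $r$.

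### 3.3 Geometric Interpretation

If each $y_i$ moves with velocity $\nu_i$, then $2B_{ij}$ is the rate of change of $y_i^\top y_j$. Programs (1) and (3) are related as stress and strain are in Michell's theory of trusses [15]. Theorem 1 bounds how far a motion of bounded strain can be from a rotation.

In Example 1, the thin direction acts as a lever. The logarithm has a different source. On the unit sphere of $\mathbb C^m$, rotate each coordinate $x_j$ at angular speed $\log(1/|x_j|)$. This motion has bounded strain, yet it fixes the coordinate vectors and moves flat vectors at speed $\frac12\log m$. Points placed densely along arcs act as taut strings, and we use them to force every optimal field to move comparably.

## 4 Conclusions and Future Work

We determined the worst-case recovery threshold of SSC with a symmetry constraint. It gives a reason beyond computational cost for symmetrizing after the optimization, as in [1].

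The results concern the coefficients for noiseless data, and they do not analyze the spectral step. The constants are not optimized, and the logarithmic counterexamples use large dimensions and exponentially many points. It remains open whether symmetry causes a loss on uniformly random data. The sharp joint dependence on $r$ and $n$ is also open.

## Appendix

### Proof of Proposition 1

Let $v$ be the sum of the optimal values for the $Y_\ell$. It is the least cost of a feasible subspace-sparse matrix. Projecting a field onto the subspaces preserves its objective and all $B_{ij}$ within a subspace.

(a) The field is feasible and has objective $v$. By (2), every minimizer satisfies $\|C\|_1\le v=\sum c_{ij}B_{ij}$. This forces $c_{ij}=0$ wherever $|B_{ij}|<1$.

(b) The optimal value is $v$. The $n$ projections of an optimal field are feasible and their objectives sum to $v$, so each is optimal. ∎

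### Proof of Theorem 1

We first extend the field to the whole space. For each group $g\in\{1,2,3\}$, let $b_g(x)$ be the vector of least Euclidean norm that is supported on group $g$ and satisfies $Yb=x$ and $\|b\|_1\le\|x\|/r$. This map is odd, measurable, and independent of $V$. Put $\Omega(x)=Vb_1(x)$.

**Lemma 1.** *Let $\sigma(V)\le1$. For all $x,z$, and all $a$ supported on a single group,*

$$\|\Omega(x+z)-\Omega(x)-\Omega(z)\|\le4r^{-2}(\|x\|+\|z\|), \tag{7}$$

$$\|Va-\Omega(Ya)\|\le2r^{-1}\|a\|_1+2r^{-2}\|Ya\|, \tag{8}$$

$$|\Omega(x)^\top z+\Omega(z)^\top x|\le6r^{-2}\|x\|\|z\|. \tag{9}$$

*Proof.* If $a$ and $b$ have disjoint supports, then

$$|(Va)^\top Yb+(Vb)^\top Ya|\le2\|a\|_1\|b\|_1. \tag{10}$$

If $Ya=0$ and $a$ vanishes on group $g$, taking $b=b_g(Va)$ gives $\|Va\|\le2\|a\|_1/r$. Apply this to $b_1(x+z)-b_1(x)-b_1(z)$ to get (7), and to $a-b_1(Ya)$ to get (8). It also gives $\|Vb_2(z)-\Omega(z)\|\le4r^{-2}\|z\|$. Together with (10) for $b_1(x)$ and $b_2(z)$, this proves (9). ∎

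We prove the theorem in three steps.

**Step 1: Reduction to $8d$ points.** By the minimax theorem,

$$\min_A\max_i\|\nu_i-Ay_i\|^2=\max_w\min_A\sum_iw_i\|\nu_i-Ay_i\|^2,$$

where $A$ is skew-symmetric and $w$ is a probability vector.

By [13, Theorem 3.1], for any vectors $z_i\in\mathbb R^{2d}$ there are weights $s_i\ge0$, at most $8d$ of them nonzero, such that

$$\sum z_iz_i^\top\preceq\sum s_iz_iz_i^\top\preceq9\sum z_iz_i^\top.$$

Apply this to $z_i=\sqrt{w_i}(y_i,\nu_i)$. Replacing $w_i$ by $s_iw_i$ does not decrease the weighted error for any $A$. Also $\sum s_iw_i\le9$, because $\|y_i\|=1$. It therefore suffices to show that

$$\eta:=\min_A\Big(\sum_iw_i\|\nu_i-Ay_i\|^2\Big)^{1/2}\le50K$$

for probability vectors $w$ with at most $8d$ nonzero entries.

Assume $\eta>0$, and let $f_i$ be the optimal residuals divided by $\eta$. The normal equations say that $\sum w_if_iy_i^\top$ is symmetric. Hence $\eta=\sum w_if_i^\top\nu_i$. With independent standard Gaussians $g_i$, set

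$$(x,f,v)=\sum_i\sqrt{w_i}\,g_i\,(y_i,f_i,\nu_i).$$

Then $\mathbb E\|x\|^2=\mathbb E\|f\|^2=1$, the matrix $\mathbb E fx^\top$ is symmetric, and

$$\eta=\mathbb E f^\top v\le\|v-\Omega(x)\|_{L^2}+\mathbb E f^\top\Omega(x). \tag{11}$$

**Step 2: The first term in (11).** Split the support of $w$ into at most $8r^2d+3$ blocks, each inside one group and of size at most $\lceil r^{-2}\rceil$. Write $x_I$, $v_I$, and $w_I$ for partial sums over an index set $I$. For a block $I$, inequality (8) and Cauchy–Schwarz give

$$\|v_I-\Omega(x_I)\|_{L^2}\le\big(2r^{-1}\sqrt{|I|}+2r^{-2}\big)\sqrt{w_I}\le6r^{-2}\sqrt{w_I}.$$

Merge the blocks in pairs, in at most $R=\lceil\log_2(8r^2d+3)\rceil$ rounds. By (7), merging $I$ and $J$ creates an error

$$\|\Omega(x_I)+\Omega(x_J)-\Omega(x_{I\cup J})\|_{L^2}\le6r^{-2}\sqrt{w_{I\cup J}}.$$

The errors in one round are odd functions of disjoint sets of Gaussians, so they are independent and centered. Their sum therefore has $L^2$-norm at most $6r^{-2}$. The same holds for the initial block errors. Telescoping gives

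$$\|v-\Omega(x)\|_{L^2}\le6(R+1)r^{-2}.$$

**Step 3: The second term in (11).** Let $x'$ and $f'$ be copies of $x$ and $f$, independent of each other and of $(x,f)$. Put $X=x+f'$ and $Z=f+x'$. These centered, jointly Gaussian vectors have equal covariances and a symmetric cross-covariance. Thus $(X,Z)$ and $(Z,X)$ have the same law. Since $x'$ is centered and independent of $X$, inequality (9) gives

$$\mathbb E f^\top\Omega(X)=\mathbb E Z^\top\Omega(X)=\tfrac12\mathbb E\big[Z^\top\Omega(X)+X^\top\Omega(Z)\big]\le6r^{-2}.$$

Also $\mathbb E f^\top\Omega(f')=0$. By (7),

$$\mathbb E f^\top\Omega(x)\le6r^{-2}+4r^{-2}\,\mathbb E\big[\|f\|(\|x\|+\|f'\|)\big]\le14r^{-2}.$$

Finally, $R\le5\log_2(2+r^2d)$, so $\eta\le(20+6R)r^{-2}\le50K$. ∎

### Proof of Theorem 2

**Case 1: $150K\mu<1$.** By Theorem 1, each $Y_\ell$ has an optimal field in $\mathcal S_\ell$ whose vectors have norm at most $150K$. Combining these fields gives $|B_{ij}|\le150K\mu<1$ between subspaces. Proposition 1(a) applies.

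**Case 2: $150\sqrt n\,\mu<r^2$.** Consider tuples $W=(W^1,\dots,W^n)$, where $W^\ell$ is a field on $Y_\ell$ with values in $\mathcal S_\ell$. Give them the seminorm $|W|=\max_\ell\sigma(W^\ell)$.

Let $\Omega_\ell$ be the map of Lemma 1 for $W^\ell$, and let $\Pi_\ell$ be the orthogonal projection onto $\mathcal S_\ell$. Extend $W^\ell$ to each point $y$ outside $Y_\ell$ by $\Omega_\ell(\Pi_\ell y)$, noting that $\|\Pi_\ell y\|\le\mu$. By (8), $W^\ell$ differs from $\Omega_\ell$ on $Y_\ell$ by at most $4r^{-2}|W|$. Hence (9) shows that the extension satisfies

- $|B_{ij}|\le5r^{-2}\mu|W|$ if exactly one of the two points is in $Y_\ell$;
- $|B_{ij}|\le3r^{-2}\mu^2|W|$ if neither is.

Let $V$ be the sum of the $n$ extensions. Its projections onto the subspaces form a tuple $W+\mathcal RW$, where $\mathcal R$ is linear and

$$|\mathcal RW|\le3nr^{-2}\mu^2|W|\le|W|/2.$$

So $I+\mathcal R$ is invertible modulo tuples of seminorm zero, and its inverse has norm at most two. Choose $W$ with $|W|\le2$ such that $W+\mathcal RW$ differs from a tuple of optimal fields by a tuple of seminorm zero.

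By (2) and the feasibility of (1), this difference changes neither constraints nor objectives. Thus $V$ is locally optimal. Between subspaces,

$$|B_{ij}|\le2r^{-2}(10\mu+3n\mu^2)<1,$$

and Proposition 1(a) applies. ∎

### Proof of Theorem 3

If $p$ is a data point, write $\bar\nu(p)$ for the average of a field over the copies of $p$, and set $\bar\nu(-p)=-\bar\nu(p)$. The first lemma converts large optimal fields into failure.

**Lemma 2.** *Let $Y,Y'$ be $r$-spread in $\mathbb R^{d'}$. For $1\le t\le T$, let $p_t$ and $f_t$ be points of $Y$ and $Y'$, respectively, up to sign. Suppose that all optimal fields $V,V'$ for $Y,Y'$ satisfy*

$$\frac1T\sum_t\big[f_t^\top\bar\nu(p_t)+p_t^\top\bar\nu'(f_t)\big]>2\sqrt q.$$

*Then, for the data $\{u_\ell\otimes Y,\ u'_\ell\otimes Y'\}_{\ell\le q}$, no minimizer of (1) is subspace-sparse.*

*Proof.* Otherwise Proposition 1(b) gives a feasible, locally optimal field. Averaging its constraints over copies yields

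$$\big|\bar\nu(u_\ell\otimes p_t)^\top(u'_{\ell'}\otimes f_t)+\bar\nu(u'_{\ell'}\otimes f_t)^\top(u_\ell\otimes p_t)\big|\le2.$$

Multiply the expression inside the absolute value by $u_\ell^\top u'_{\ell'}=\pm q^{-1/2}$, and sum over $\ell$ and $\ell'$. Since both families are orthonormal bases,

$$\sum_\ell\big[\bar\nu(u_\ell\otimes p_t)^\top(u_\ell\otimes f_t)+\bar\nu(u'_\ell\otimes f_t)^\top(u'_\ell\otimes p_t)\big]\le2q^{3/2}.$$

The left side involves only the projected fields, which are optimal. Its average over $t$ therefore exceeds $2q^{3/2}$, a contradiction. ∎

To control the optimal fields, we use three notions.

- A *node set* $P$ is a finite set of pairwise nonparallel unit vectors whose symmetrized convex hull contains the ball of radius $r$. We also write $P$ for the matrix of nodes. Let $\Gamma$ be the union of the great circles through pairs of nodes.
- A *load* is a list $(p_t,f_t)_{t\le T}$ of orthonormal pairs with $p_t\in\pm P$ and $\sum_tf_tp_t^\top=0$. Its *work* on an odd map $\xi$ is $\Lambda(\xi)=T^{-1}\sum_tf_t^\top\xi(p_t)$.
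- A *twist* is an odd map $\omega$ on $\Gamma$ which, on each circle, is continuous and is $C^1$ outside finitely many points, and which satisfies

$$\omega(x)^\top x=0,\qquad|(\omega(x)-\omega(z))^\top(x-z)|\le\tfrac12\|x-z\|^2. \tag{12}$$

**Lemma 3.** *Given a node set, a load, a twist $\omega$, and $\epsilon>0$, there are $r$-spread data containing the nodes such that every optimal field satisfies $\Lambda(\bar\nu)\ge\Lambda(\omega)-\epsilon$.*

*Proof.* **Step 1: Representing the load by arcs.** Consider a unit-speed great-circle arc $\gamma$ of length $\alpha\in(0,\pi)$ from $p$ to $p'$, both in $\pm P$. Define

$$E_\gamma(\xi)=\big[\xi(\gamma)^\top\dot\gamma\big]_0^\alpha=-\frac{\xi(p)^\top(p'-p\cos\alpha)+\xi(p')^\top(p-p'\cos\alpha)}{\sin\alpha}. \tag{13}$$

Negating pairs of the load if necessary, assume $p_t\in P$. Let $F$ have columns $F_p=T^{-1}\sum_{t:p_t=p}f_t$. Then $F_p\perp p$ and $FP^\top=0$. With $P^+$ the pseudoinverse, $H=P^+F+(P^+F)^\top$ is symmetric and satisfies $PH=F$.

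For each unordered pair of distinct nodes with $H_{pp'}\ne0$, take the minor arc $\gamma$ from $p$ to $-\operatorname{sgn}(H_{pp'})p'$. Give it weight $\lambda_\gamma=|H_{pp'}|\sin\alpha_\gamma$, where $\alpha_\gamma$ is its length. By (13), every odd $\xi$ satisfies

$$\sum_\gamma\lambda_\gamma E_\gamma(\xi)=\sum_p\xi(p)^\top(I-pp^\top)(PH)_p=\Lambda(\xi). \tag{14}$$

Cut the arcs at all points of $\pm P$. Merge pieces that coincide up to sign and orientation, adding their weights. These operations preserve (14). Distinct arcs now meet, even up to sign, in only finitely many points. Put $\Theta=\sum_\gamma\lambda_\gamma\alpha_\gamma$.

**Step 2: The data and an upper bound.** Fix an integer $J\ge3$ that is at least the number of arcs. For small $h>0$, divide each arc into $N_\gamma=\lceil\alpha_\gamma/(h\lambda_\gamma)\rceil$ equal pieces. Their length is $h_\gamma=h\lambda_\gamma+O(h^2)$. The data consist of the interior division points and $J$ copies of each node, so they are $r$-spread.

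Define a symmetric matrix $C$ with zero diagonal as follows.

- Consecutive interior points of $\gamma$ are joined with weight $1/(2\cos h_\gamma)$.
- The interior point next to an endpoint $\pm p$ is joined to every copy of $p$ with weight $\pm1/(2J\cos h_\gamma)$.
- Two copies of $p$ are joined with weight $(1-k_p/(2J))/(J-1)$, where $k_p\le J$ counts the arcs ending at $\pm p$.

Summing absolute values gives

$$\|C\|_1=N+\sum_\gamma N_\gamma(\sec h_\gamma-1)=N+\tfrac h2\Theta+o(h).$$

The matrix $C$ reproduces each interior point exactly. At a copy of a node, the radial components of the residual cancel. The tangential components give

$$\langle V,Y-YC\rangle=\tfrac12\sum_\gamma\tan(h_\gamma)\,E_\gamma(\bar\nu).$$

For feasible $V$, averaging the constraints over copies shows that $|\bar\nu(p)^\top p|\le1$ and $|\bar\nu(p)^\top p'+\bar\nu(p')^\top p|\le2$. Hence $|E_\gamma(\bar\nu)|\le4/\sin\alpha_\gamma$. By (2) and (14), uniformly over feasible fields,

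$$\langle V,Y\rangle\le N+\tfrac h2\big(\Theta+\Lambda(\bar\nu)\big)+o(h). \tag{15}$$

**Step 3: A lower bound.** Define

$$\Delta(x,z)=\|x-z\|^2+(\omega(x)-\omega(z))^\top(x-z).$$

By (12), this lies between $\frac12\|x-z\|^2$ and $\frac32\|x-z\|^2$. Set

$$\delta_i=\tfrac12\min_{j\ne i,\ \pm}\Delta(y_i,\pm y_j),\qquad\nu_i=(1+\delta_i)y_i+\omega(y_i).$$

For $i\ne j$ and either sign,

$$\pm2B_{ij}=2-\Delta(y_i,\pm y_j)\pm(\delta_i+\delta_j)y_i^\top y_j\le2.$$

So this field is feasible, with objective $N+\sum_i\delta_i$.

On an arc, let $\phi(s)=\omega(\gamma(s))^\top\dot\gamma(s)$. Since $\omega(x)\perp x$,

$$\Delta(\gamma(s),\gamma(s+u))=2-2\cos u+(\phi(s+u)-\phi(s))\sin u.$$

In particular, $|\phi'|\le1/2$ wherever the derivative exists. Fix a closed parameter interval $I$ avoiding the endpoints, the nonsmooth points, and all crossings with other arcs or their negatives.

For small $h$ and a division point $\gamma(s_i)$ with $s_i\in I$, the minimum defining $\delta_i$ is attained at an adjacent point. Indeed, signed data points off the arc stay a fixed distance away. Nonadjacent points on the arc have $\Delta\ge2\sin^2h_\gamma>\frac32h_\gamma^2$. Therefore, uniformly on $I$,

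$$\delta_i=\tfrac12h_\gamma^2\big(1+\phi'(s_i)+o(1)\big).$$

These terms sum to $\frac h2\lambda_\gamma\int_I(1+\phi')+o(h)$. All $\delta_i$ are nonnegative, so we may exhaust each arc by finite unions of such intervals. Since $\int_0^{\alpha_\gamma}\phi'=E_\gamma(\omega)$, identity (14) shows that the optimal value is at least

$$N+\tfrac h2\big(\Theta+\Lambda(\omega)\big)-o(h).$$

Comparing with (15) proves the lemma. ∎

Given a load and a twist, use Lemma 3 to obtain $Y$. Use it again to obtain $Y'$, with the load $(f_t,p_t)$, the zero twist, and any node set containing the $f_t$ up to sign. Lemma 2 then gives failure whenever

$$\Lambda(\omega)>2\sqrt q. \tag{16}$$

We finish by treating three ranges of parameters. Below, $c'$ denotes a positive absolute constant.

**Case 1: $r\le1/300$ and $r^2d<18^4$.** Here $K\le17r^{-2}$, and (6) proves the theorem directly.

**Case 2: $r>1/300$.** For small enough $c$, the hypothesis forces $d\ge4$. Let $m$ be the largest power of two with $2m\le d$. On $\mathbb C^m=\mathbb R^{2m}$, define

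$$\omega(x)_j=\mathrm i\,x_j\log(1/|x_j|),$$

with value zero when $x_j=0$. Suppose that $x_j/z_j=e^{t+\mathrm i\theta}$. The contribution of coordinate $j$ to the inner product in (12) has absolute value

$$|x_jz_j|\,|t\sin\theta|\le|x_jz_j|(\cosh t-\cos\theta)=\tfrac12|x_j-z_j|^2.$$

The contribution vanishes if $x_jz_j=0$. On a great circle, each coordinate is identically zero or has finitely many zeros. Thus $\omega$ is a twist for every node set.

Let $Q$ be the normalized $m\times m$ Hadamard matrix. Take as nodes the $e_j$, the $Qe_j$, and a sufficiently fine net. The pairs $(e_j,-\mathrm ie_j)$ and $(Qe_j,\mathrm iQe_j)$ form a load, because $QQ^\top=I$. Its work is $\frac14\log m\ge c'K$, and (16) applies.

**Case 3: $r\le1/300$ and $r^2d\ge18^4$.** Put

$$k=\lfloor(300r)^{-2}\rfloor,\qquad\rho=k^{-1/2},\qquad m=\lfloor d/32002\rfloor,\qquad L=\tfrac12\log(m/k).$$

Then $m/k\ge r^2d\ge18^4$ and $kL\ge c'K$. We construct a twist with work $kL/264$ in four steps.

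**Step 1: Two incoherent bases.** There is an orthogonal $m\times m$ matrix $Q$ such that, for $1\le s\le m$,

$$\|Q_{I,J}\|_{\rm op}\le9(s/m)^{1/4}\qquad\text{whenever }|I|,|J|\le s. \tag{17}$$

To see this, choose $Q$ from Haar measure. Fixed unit vectors $a,b$ satisfy $\Pr(|a^\top Qb|>u)\le2e^{-mu^2/2}$. For integer $s$, take $u=4\sqrt{(s/m)\log(em/s)}$. Using $1/4$-nets on all supports requires at most $(em/s)^{2s}81^s$ pairs of vectors. The total failure probability is at most $2\sum_{s\ge1}(81e^{-6})^s<1$. Outside that event, the submatrix norms are at most $2u\le9(s/m)^{1/4}$.

In particular, $k\times k$ submatrices have norm at most $1/2$. As in [14], every $x$ then has a decomposition

$$x=a+Qb,\qquad\|a\|\le2\|x\|,\qquad\|a\|_\infty,\|b\|_\infty\le2\rho\|x\|. \tag{18}$$

Indeed, move all but the $k$ largest coordinates of $x$ into $a$. Express the remainder in the basis $Q$, and move all but its $k$ largest coordinates into $b$. The moved entries are at most $\rho\|x\|$ in magnitude, and what remains has norm at most $\|x\|/2$. Iterating gives (18).

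**Step 2: A truncated Kalton–Peck map.** For unit $z\in\mathbb R^m$, define

$$\Phi(z)_j=z_j\min\{L,\log_+(\rho/|z_j|)\}=\int_0^Lz_j\,\mathbf 1\big[|z_j|\le e^t/\sqrt m\big]\,dt.$$

Then $\|\Phi(z)\|_\infty\le\rho$. The scalar inequality $uv|\log(u/v)|\le|u^2-v^2|/2$ gives $|\Phi(x)^\top z-\Phi(z)^\top x|\le1$ for unit $x,z$.

The vector $Lz-\Phi(z)$ is an integral over $t\in[0,L]$ of vectors with norm at most one and at most $me^{-2t}$ nonzero entries. Since $me^{-2t}\ge k$, (17) shows that any $k$ coordinates of $Q^\top(Lz-\Phi(z))$ have norm at most $\int_0^\infty9e^{-t/2}dt=18$. Hence

$$Q^\top(Lz-\Phi(z))=g+g',\qquad\|g\|\le18,\qquad\|g'\|_\infty\le18\rho.$$

Write $Qg=a+Qb$ by (18), and set $\Psi(z)=\Phi(z)+a$. Then $Q^\top(Lz-\Psi(z))=b+g'$. For all unit $x,z$,

$$\|\Psi(z)\|_\infty\le37\rho,\qquad\|Q^\top(Lz-\Psi(z))\|_\infty\le54\rho,\qquad|\Phi(x)^\top z-\Psi(z)^\top x|\le37. \tag{19}$$

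Let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^m$ elements. List points $x_i$ and vectors $\xi_i$ in $\mathbb R^m\times\mathbb R^m$ as follows.

| Point $x_i$ | Vector $\xi_i$ | Range |
|---|---|---|
| $(e_j,0)$ | $0$ | $j\le m$ |
| $(Qe_j,0)$ | $(0,kL\,Qe_j)$ | $j\le m$ |
| $(\rho z,0)$ | $(0,\Phi(z)/\rho)$ | $z\in\mathcal N$ |
| $(0,\rho z)$ | $(-\Psi(z)/\rho,0)$ | $z\in\mathcal N$ |

For all $i,j$,

$$\xi_i^\top x_i=0,\qquad|\xi_i^\top x_j+\xi_j^\top x_i|\le54. \tag{20}$$

The second expression vanishes unless exactly one index belongs to the last row. The three remaining cases are the three bounds in (19).

**Step 3: Separating the points.** Choose a maximal family of unit vectors $\tau_i\in\mathbb R^{1600m}$ with $|\tau_i^\top\tau_j|\le1/20$ for $i\ne j$. By maximality, every unit vector has inner product exceeding $1/20$ with some $\pm\tau_i$. The spherical tail bound of Step 1 then shows that the family has at least $e^{2m}/2\ge2m+2\cdot5^m$ members. Pad the table with pairs $(x_i,\xi_i)=(0,0)$ until it has the same size.

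Let $w_0,\dots,w_{20}$ be the unit vertices of a centered regular simplex in $\mathbb R^{20}$. Define nodes

$$p_{is}=\Big(x_i/5,\ \sqrt{1-\|x_i\|^2/25}\ \tau_i\otimes w_s\Big)\in\mathbb R^{32002m}.$$

They are unit vectors, with pairwise inner products at most $1/25+1/20$ in absolute value.

To check the inradius, let a functional $(a_1,a_2,M)$ be bounded by one in absolute value on the nodes, where $M$ is viewed as a $1600m\times20$ matrix. Averaging over $s$ gives $|(a_1,a_2)^\top x_i|\le5$. The last two rows of the table then give $\|a_1\|,\|a_2\|\le10/\rho$. Subtracting the average gives $|\tau_i^\top Mw_s|\le3$, so $\|Mw_s\|\le60$ and $\|M\|_F^2\le20\cdot60^2$.

The functional thus has norm at most $300/\rho\le1/r$. By polarity, the $p_{is}$ form a node set $P$.

**Step 4: The twist and the load.** Let $\Xi$ have column $(\xi_i,0)$ at $p_{is}$. If $a$ has at most four nonzero entries, the bound on inner products gives $\|Pa\|^2\ge\|a\|_1^2/6$. By (20),

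$$|(\Xi a)^\top Pa|\le5.4\|a\|_1^2\le33\|Pa\|^2. \tag{21}$$

Any four nodes are independent, so each $x\in\Gamma$ has a unique representation $x=Pa(x)$ with at most two nonzero coefficients. Define

$$\chi(x)=x^\top\Xi a(x),\qquad\omega(x)=\frac{\Xi a(x)-\chi(x)x}{132}.$$

This map is odd, orthogonal to $x$, and smooth on each circle. By (21), $|\chi|\le33$. Moreover,

$$(\chi(x)x-\chi(z)z)^\top(x-z)=\tfrac12(\chi(x)+\chi(z))\|x-z\|^2.$$

Together with (21) for $a(x)-a(z)$, this proves (12). So $\omega$ is a twist, and $\omega(p_{is})=(\xi_i,0)/132$.

Finally, attach the force $(0,-e_j,0)$ to each of the 21 nodes built from $(e_j,0)$. Attach $(0,Qe_j,0)$ to each of the 21 nodes built from $(Qe_j,0)$. Every force is a unit vector orthogonal to its node. Since $QQ^\top=I$ and $\sum_sw_s=0$, these pairs form a load.

Half of the pairs contribute zero and half contribute $kL/132$. Thus $\Lambda(\omega)=kL/264$, and (16) completes the proof. ∎
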